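\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\dist}{\mathcal{D}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\trnorm}[1]{\norm{#1}_{\mathrm{tr}}}
\newcommand{\spnorm}[1]{\norm{#1}_{\mathrm{sp}}}
\newcommand{\frnorm}[1]{\norm{#1}_{\mathrm{F}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Under-fit or Overfit: A Short Proof that the Trace-Norm\\
Can Need $\Omega(n^{4/3})$ Non-Uniform Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Salakhutdinov and Srebro argued that, under a two-block sampling
distribution, trace-norm regularized least squares needs
$\Omega(n^{4/3})$ samples to learn a noisy low-rank $n\times n$ matrix,
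however it is tuned. We derive this from one inequality, with a
three-line proof, in which the regularization parameter does not appear.
The argument covers all minimizers at once, for targets of unit scale and
noise of unit variance. Changing the shape of one block raises the bound
to $\Omega(n^{3/2})$.
\end{abstract}

\section{Introduction}

The trace-norm is the standard convex replacement for the rank in matrix
completion. When entries are sampled uniformly, little is lost by the
replacement: for bounded targets of constant rank and Lipschitz losses,
$\tilde O(n)$ samples suffice \citep{SS05}. Real rating data are far from
uniform, and \citet{SS10} introduced the weighted trace-norm after
observing how much this can matter. Their main theoretical claim is that
there is a sampling distribution under which the unweighted trace-norm
needs $\Omega(n^{4/3})$ samples to learn a noisy ``orthogonal'' low-rank
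matrix, whatever constraint is used.

Their distribution divides its mass between a small block $A$ and a large
block $B$, and their argument is informal. It constructs a matrix that
fits the sample in $A$, bounds its trace-norm through its rank, compares
this with the trace-norm of the target on $B$, and separates tight
constraints from loose ones. A footnote sketches why a minimizer would
move trace-norm from $B$ to $A$. The last step, from the ability to fit
the sample to a large test error, is taken as a principle.

We are not aware of a complete proof in the later literature.
\citet{HKS12} show that any algorithm needs $\Omega(n^{3/2})$ samples to
compete with \emph{all} bounded matrices of trace-norm $\Theta(n)$,
matching an upper bound of \citet{SSS11}. That lower bound does not
concern targets of constant rank, which can be learned under any
distribution by constraining the rank \citep{SAJ05}. The lower bounds of
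\citet{FSSS11} are for the weighted trace-norm, and exhibit one bad
minimizer.

In Section~\ref{sec:residual} we bound the product of the trace-norm of a
solution and the spectral norm of its residual. In
Section~\ref{sec:blocks} we observe that accuracy on $B$ makes the first
factor large, while rejecting the noise in $A$ makes the second factor
large. This proves the lower bound in the original example. We construct
no competing matrix, do not split the objective into blocks, and never
look at the regularization parameter. Neither the rank nor the
orthogonality of the target is used.

Section~\ref{sec:all} is a supplement. A fixed two-block distribution
forces constant error on every solution at a sample size of order
$n^{4/3}$, but, as we show, not at much smaller sizes. We therefore also
give a single noiseless rank-two example in which every positive penalty
has constant (unclipped) squared error at every sample size up to order
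$n^{3/2}$.

\section{Complexity Control in terms of the Residual}\label{sec:residual}

Let $X^*\in\R^{n\times n}$ be the target, with $n$ even. Positions
$e_1,\dots,e_s$ are drawn i.i.d.\ from a distribution $\dist$ over index
pairs, and we observe $y_t=X^*_{e_t}+\xi_t$. The noise variables $\xi_t$
are i.i.d., centered, and independent of the positions. The training error
and the excess test error of a matrix $X$ are
\[
L(X)=\sum_{t=1}^s (X_{e_t}-y_t)^2,
\qquad
\norm{X-X^*}_\dist^2=\sum_e \dist(e)\,(X_e-X^*_e)^2 .
\]
We write $X_A$ for $X$ with the entries outside a set $A$ replaced by
zero. The trace, Frobenius and spectral norms are the $\ell_1$, $\ell_2$
and $\ell_\infty$ norms of the singular values. The first and last are
dual under $\ip{X}{W}=\sum_e X_eW_e$.

\subsection{Trace-norm Solutions}

By a \emph{solution} we mean any minimizer of
\begin{equation}\label{eq:problems}
\min_{\trnorm{X}\le C} L(X)
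\qquad\text{or}\qquad
\min_X\ L(X)+\lambda\trnorm{X},
\end{equation}
for any $C\ge0$ or $\lambda\ge0$. A statement about every solution thus
covers every way of choosing the parameter, even with knowledge of $X^*$.
In either formulation, a solution $X$ minimizes $L$ over the trace-norm
ball of radius $\trnorm{X}$.

\subsection{Size of the Residual}

The \emph{residual} of $X$ is the matrix $R=-\frac12\nabla L(X)$, with
entries
\[
R_e=\sum_{t:\,e_t=e}(y_t-X_e).
\]

\begin{lemma}\label{lem:key}
Every solution satisfies
\[
\trnorm{X}\,\spnorm{R}=\ip{R}{X}\le\frac14\sum_{t=1}^s y_t^2 .
\]
\end{lemma}

\begin{proof}
By first-order optimality, $W=X$ maximizes $\ip{R}{W}$ over the ball
$\trnorm{W}\le\trnorm{X}$. By duality the maximum is
$\trnorm{X}\spnorm{R}$. Finally,
$\ip{R}{X}=\sum_t X_{e_t}(y_t-X_{e_t})$, and $x(y-x)\le y^2/4$ for all
real $x,y$.
\end{proof}

The equality is the usual optimality condition for norm-constrained least
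squares; see \citet{OPT00} for the Lasso. The use of optimality conditions
to show that weak regularization lets noise into the fit is also familiar,
as in the ``noise barrier'' of \citet{Bellec18}. The product form is
convenient here because each block controls one factor.

\section{Two Blocks Under a Single Constraint}\label{sec:blocks}

Let $A$ be an $a\times b$ block and $B$ an $\frac n2\times\frac n2$ block,
sharing no rows or columns. Let $\dist$ give each block mass one half,
spread uniformly. The example of \citet{SS10} is $a=b=n^{2/3}$. With
$\Delta=X-X^*$,
\begin{equation}\label{eq:split}
\norm{\Delta}_\dist^2
=\frac{\frnorm{\Delta_A}^2}{2ab}+\frac{2\frnorm{\Delta_B}^2}{n^2}.
\end{equation}

We say that $X^*$ has \emph{unit scale} if the mean square of its entries
on each block lies in $[\frac12,2]$. Every sign matrix has unit scale. So
does the orthogonal rank-$k$ model of \citet{SS10}, for any $k$, with
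probability $1-O(1/a+1/b)$.\footnote{There $X^*=U^\top V$, where
$U,V\in\R^{k\times n}$ have i.i.d.\ centered Gaussian entries of variance
$k^{-1/2}$. Each $(X^*_{ij})^2$ has mean $1$ and variance $2+6/k\le8$, and
two entries sharing no row or column are independent. The mean square on
an $a\times b$ block thus has variance at most $8(1/a+1/b)$, and
Chebyshev's inequality applies.}

We say that $X$ \emph{under-fits} $B$ if $\frnorm{\Delta_B}\ge n/10$. By
\eqref{eq:split}, its excess error is then at least $1/50$. We say that
$X$ \emph{$\eta$-overfits} $A$ if $\frnorm{R_A}\le\eta\sqrt s$. Its
training error in $A$ is then within $\eta^2s$ of the least that any
matrix can achieve, since an entry sampled $N\ge1$ times contributes
$R_e^2/N$ to the difference.

\begin{theorem}\label{thm:main}
Let $X^*$ have unit scale, and let the noise have unit variance.
\begin{enumerate}
\item[(i)] For every $s$ and $\eta>0$, with probability at least
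$1-3\sqrt{as}/(\eta n)$, every solution under-fits $B$ or $\eta$-overfits
$A$.
\item[(ii)] If $s\le ab$, then with probability at least
$1-18\sqrt{as}/n-\delta_s$, every solution has
\[
\norm{X-X^*}_\dist^2\ \ge\ \frac{s}{72\,ab}.
\]
Here $\delta_s$ depends only on $s$ and the noise law, and $\delta_s\to0$
as $s\to\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) If a solution $X$ does not under-fit $B$, then
\[
\trnorm{X}\ge\frnorm{X_B}\ge\frnorm{X^*_B}-\frnorm{\Delta_B}
\ge\frac n{\sqrt8}-\frac n{10}\ge\frac n4 .
\]
Each of the $a$ rows of $R_A$ has length at most $\spnorm{R}$, so
Lemma~\ref{lem:key} gives
\begin{equation}\label{eq:RA}
\frnorm{R_A}\le\sqrt a\,\spnorm{R}\le\frac{\sqrt a}{n}\sum_t y_t^2 .
\end{equation}
The right side does not depend on $X$, and $\E\,y_t^2\le3$. Markov's
inequality gives (i).

(ii) Let $T$ be the set of entries of $A$ sampled exactly once. Let $Z$
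hold their noise values, with zeros elsewhere. We have
\[
\E|T|=\frac s2\Big(1-\frac1{2ab}\Big)^{s-1}\ge\frac s4 ,
\]
and changing one position changes $|T|$ by at most $2$. Hence
$|T|\ge s/8$ except with probability at most $e^{-s/128}$.\footnote{If a
function $f$ of $s$ independent variables changes by at most $c$ when one
variable changes, then $\Pr(f\le\E f-r)\le\exp(-2r^2/(sc^2))$
\citep{McD89}.} The noise is independent of $T$, so the law of large
numbers gives $\frnorm{Z}^2\ge s/9$ except with probability at most some
$\delta_s\to0$.

Now apply (i) with $\eta=1/6$. A solution that under-fits $B$ has error at
least $1/50\ge s/(72ab)$. For any other solution, $\Delta_T=Z-R_T$ gives
\[
\frnorm{\Delta_A}\ge\frnorm{Z}-\frnorm{R_A}
\ge\frac{\sqrt s}3-\frac{\sqrt s}6=\frac{\sqrt s}6 ,
\]
and \eqref{eq:split} finishes the proof.
\end{proof}

It remains to substitute block sizes. By the \emph{sample complexity} at
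accuracy $\varepsilon$ we mean the least $s_0$ such that, for each
$s\ge s_0$, some solution has excess error below $\varepsilon$ with
probability at least $1/2$.

\begin{corollary}\label{cor:main}
Fix a noise law of unit variance, let the targets have unit scale, and let
$n\to\infty$.
\begin{enumerate}
\item[(a)] Let $a=b=\lceil n^{2/3}\rceil$. For any $s=o(n^{4/3})$, with
probability tending to one, every solution under-fits $B$ or
$o(1)$-overfits $A$. The sample complexity is $\Omega(n^{4/3})$ at an
absolute constant accuracy.
\item[(b)] For any $s\to\infty$ with $s=o(n^{4/3})$, let
$a=b=\lceil\sqrt s\,\rceil$. With probability tending to one, every
solution has excess error at least $1/73$.
\item[(c)] Let $a=\lfloor\sqrt n/150\rfloor$ and $b=n/2$. The sample
complexity at accuracy $1/72$ is $\Omega(n^{3/2})$.
\end{enumerate}
\end{corollary}

\begin{proof}
For the first claim of (a), $as=o(n^2)$, and we use (i) with
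$\eta=(as/n^2)^{1/4}$. For the second, use (ii) with
$s=\lceil ab/200^2\rceil$. Then $18\sqrt{as}/n\to0.09$, and the error
bound is at least $1/(72\cdot200^2)$. For (b), use (ii), noting that
$as=o(n^2)$ and $s/(ab)\to1$. For (c), use (ii) with $s=ab$, for which
$18\sqrt{as}/n<0.09$.
\end{proof}

Part (a) is the claim of \citet{SS10}, in their own example: both the
dichotomy and the sample complexity bound. Part (b) gives failure at each
smaller sample size, in the worst case over distributions. In (c), the
idea of using about $\sqrt n$ long rows comes from \citet{HKS12}; thin
blocks also appear in \citet{FSSS11}. Here the target may be the all-ones
matrix.

The dependence on the rank in the original discussion takes one more line.
Suppose $X_B^*$ has exactly $k$ nonzero singular values, all equal to
$n/(2\sqrt k)$, and put $W=X_B^*/\spnorm{X_B^*}$. Then
$\trnorm{X}\ge\ip{X}{W}\ge\sqrt k\,(n/2-\frnorm{\Delta_B})$. So $n$ may be
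replaced by $n\sqrt k$ in \eqref{eq:RA} and in the probabilities of
Theorem~\ref{thm:main}, and the dichotomy persists for all $s=o(kn^2/a)$.

Finally, the factor $s/(ab)$ in (ii) is of the right order. Consider the
matrix that equals the average observation on each sampled entry and
equals $X^*$ elsewhere. It minimizes $L$, so it is a solution for large
$C$, and its expected excess error is at most
$s\sum_e\dist(e)^2\le s/(2ab)$. Thus the original claim cannot be
strengthened to say that, for the fixed distribution in (a), every
solution has constant test error whenever $s=o(n^{4/3})$.

\section{One Distribution for All Sample Sizes}\label{sec:all}

The matrix just described uses $X^*$ to break ties. One may still ask for
a fixed distribution under which the penalized problem fails throughout
the range of sample sizes. The equality in Lemma~\ref{lem:key} supplies
one. Nothing above depends on this section.

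Let $m=n/2$ be large enough that $\gamma=3m^{-1/4}\le\frac12$, and let $J$
be the $m\times m$ all-ones matrix. The target
\[
X^*=\begin{pmatrix}J&-\gamma J\\ \gamma J&J\end{pmatrix}
\]
has rank two, equal nonzero singular values, and rows and columns of equal
length. For $1\le j\le m$ write $j'=m+j$, and let \emph{cell} $j$ consist
of the four entries in rows $1,j'$ and columns $j,j'$. Let $\dist$ give
mass $\gamma^2/m$ to each \emph{rare} entry $(1,j')$, and mass
$(1-\gamma^2)/(3m)\ge1/(4m)$ to each of the other three entries of each
cell.

We will see that many cells are completed to rank one, which puts a large
value on the rare entry. The pattern
$\left(\begin{smallmatrix}1&?\\ \gamma&1\end{smallmatrix}\right)$ is used
by \citet{CD18} to illustrate the instability of rank-one completion.
Large values on rare entries are used against the weighted trace-norm by
\citet[Example~2]{FSSS11}.

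\begin{theorem}\label{thm:all}
For this target and distribution, without noise, the following holds with
probability $1-O(1/n)$, simultaneously for all $1\le s\le m^{3/2}/100$.
Every solution with $L(X)>0$ has $\norm{X-X^*}_\dist^2\ge1/64$. This
includes every penalized solution with $\lambda>0$. For every $C$, at
least one constrained solution obeys the same bound.
\end{theorem}

\begin{proof}
Draw an infinite sequence of positions. Call cell $j$ \emph{good} if
$(j',j)$ is drawn before $(j',j')$, and its rare entry is not among the
first $m^{3/2}/100$ draws. Swapping the labels $(j',j)$ and $(j',j')$ in
any set of cells preserves the law of the sequence, so the first condition
holds independently across cells with probability $1/2$. The number of
rare draws in question is binomial with mean at most $0.09m$. By
Chebyshev's inequality, at least $5m/16$ cells are good with probability
$1-O(1/n)$. The rest of the argument is deterministic.

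Let $X$ be a solution with $L(X)>0$. There is no noise, so $R\ne0$. Put
$G=R/\spnorm{R}$. Lemma~\ref{lem:key} gives $\ip{G}{X}=\trnorm{X}$. In a
singular value decomposition $X=\sum_\ell\sigma_\ell p_\ell q_\ell^\top$
with $\sigma_\ell>0$, this forces $p_\ell^\top Gq_\ell=1$, hence
$Gq_\ell=p_\ell$ and $G^\top p_\ell=q_\ell$. The vectors
$u_i=(\sqrt{\sigma_\ell}\,p_\ell(i))_\ell$ and
$v_h=(\sqrt{\sigma_\ell}\,q_\ell(h))_\ell$ therefore satisfy
\begin{equation}\label{eq:factors}
X_{ih}=\ip{u_i}{v_h},\qquad
u_i=\sum_h G_{ih}v_h,\qquad
v_h=\sum_i G_{ih}u_i .
\end{equation}
Since $\sum_jG_{1j}^2\le1$, at least $m/4$ good cells have
$|G_{1j}|<4/\sqrt m=4\gamma^2/9$. It suffices to show that each of them
contributes at least $1/(16m)$ to the error.

Fix such a cell. We may assume $X_{1j},X_{j'j'}\in[\frac12,\frac32]$,
since otherwise one of these entries already contributes enough. Write
$f=G_{1j}$, $g=G_{j'j}$ and $d=G_{j'j'}$, all in $[-1,1]$. As $G$ vanishes
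off the sample, \eqref{eq:factors} gives
\begin{equation}\label{eq:cell}
v_{j'}=d\,u_{j'},\qquad
v_j=f\,u_1+g\,u_{j'},\qquad
g\,v_j=(1-d^2)\,u_{j'} .
\end{equation}
From $X_{j'j'}=d\norm{u_{j'}}^2>0$ we get $d>0$ and $u_{j'}\ne0$. So
$(j',j')$ has been sampled, and hence so has $(j',j)$. It follows that $g$
is a positive multiple of $\gamma-X_{j'j}$.

If $g=0$, then $X_{j'j}=\gamma$, $d=1$ and $v_j=fu_1$. Cauchy--Schwarz
gives the contradiction
\[
\gamma^2\le\norm{v_j}^2\norm{u_{j'}}^2=f\,X_{1j}X_{j'j'}<\gamma^2 .
\]
So $g\ne0$, and by \eqref{eq:cell} both $v_j$ and $v_{j'}$ are multiples
of $u_{j'}$. The cell has rank one:
\[
X_{1j'}X_{j'j}=X_{1j}X_{j'j'}\ge\tfrac14 .
\]
Also $gX_{j'j}=(1-d^2)\norm{u_{j'}}^2\ge0$, so
$(\gamma-X_{j'j})X_{j'j}\ge0$, that is, $0\le X_{j'j}\le\gamma$. Therefore
$X_{1j'}\ge1/(4\gamma)$, whereas $X^*_{1j'}=-\gamma$. This entry has mass
$\gamma^2/m$ and contributes at least $1/(16m)$, as required.

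A penalized solution with $\lambda>0$ has $L(X)>0$. Indeed, if $L(X)=0$
then $X\ne0$, and multiplying $X$ by $1-\theta$ costs $O(\theta^2)$ in $L$
while saving $\theta\lambda\trnorm{X}$ in the penalty. It remains to treat
a constraint $C$ that allows zero training error. Penalized solutions
$X_\lambda$ then satisfy
$L(X_\lambda)+\lambda\trnorm{X_\lambda}\le\lambda C$. They have a limit
point as $\lambda\downarrow0$, which is a constrained solution and
inherits the error bound.
\end{proof}

\section{Discussion}

The $\Omega(n^{4/3})$ bound comes from a tradeoff between two dual norms.
Fitting the large block takes trace-norm of order $n$, which limits every
row of the residual to length $O(s/n)$. A row with $s/a$ distinct noisy
observations needs a residual of length about $\sqrt{s/a}$ to leave its
noise unfitted. The two requirements are incompatible until $s$ is of
order $n^2/a$.

The same calculation shows what weighting changes. Lemma~\ref{lem:key}
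holds for any norm and its dual. For the weighted trace-norm of
\citet{SS10}, taken over the rows and columns of positive mass, the bound
\eqref{eq:RA} becomes $\frnorm{R_A}\le\sum_ty_t^2/(2\sqrt b)$. This forces
overfitting only for $s=o(b)$, before most columns of $A$ have been seen.
We do not prove learning guarantees for the weighted norm; these are given
by \citet{NW12} and \citet{FSSS11}.

Theorem~\ref{thm:all} relies on large predictions at rare entries, and
makes no claim about clipped predictions. We also leave open the test
error of penalized solutions in the original two-block example when
$n\ll s\ll n^{4/3}$. Theorem~\ref{thm:main} shows that they under-fit $B$
or fit the noise in $A$, but in that range the sampled entries are a
vanishing part of $A$, and fitting noise need not always harm prediction
\citep{BLLT20}.

\begin{thebibliography}{99}

\bibitem[Bartlett et~al.(2020)]{BLLT20}
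P.~L. Bartlett, P.~M. Long, G.~Lugosi and A.~Tsigler.
Benign overfitting in linear regression. \emph{PNAS}, 117, 2020.

\bibitem[Bellec(2018)]{Bellec18}
P.~C. Bellec.
The noise barrier and the large signal bias of the Lasso and other convex
estimators. arXiv:1804.01230, 2018.

\bibitem[Cosse and Demanet(2018)]{CD18}
A.~Cosse and L.~Demanet.
Stable rank one matrix completion is solved by two rounds of semidefinite
programming relaxation. arXiv:1801.00368, 2018.

\bibitem[Foygel et~al.(2011)]{FSSS11}
R.~Foygel, R.~Salakhutdinov, O.~Shamir and N.~Srebro.
Learning with the weighted trace-norm under arbitrary sampling
distributions. In \emph{NIPS}, 2011. arXiv:1106.4251.

\bibitem[Hazan et~al.(2012)]{HKS12}
E.~Hazan, S.~Kale and S.~Shalev-Shwartz.
Near-optimal algorithms for online matrix prediction.
In \emph{COLT}, 2012. arXiv:1204.0136.

\bibitem[McDiarmid(1989)]{McD89}
C.~McDiarmid.
On the method of bounded differences.
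In \emph{Surveys in Combinatorics}, 1989.

\bibitem[Negahban and Wainwright(2012)]{NW12}
S.~Negahban and M.~J. Wainwright.
Restricted strong convexity and weighted matrix completion: optimal bounds
with noise. \emph{JMLR}, 13:1665--1697, 2012.

\bibitem[Osborne et~al.(2000)]{OPT00}
M.~R. Osborne, B.~Presnell and B.~A. Turlach.
On the LASSO and its dual.
\emph{Journal of Computational and Graphical Statistics}, 9, 2000.

\bibitem[Salakhutdinov and Srebro(2010)]{SS10}
R.~Salakhutdinov and N.~Srebro.
Collaborative filtering in a non-uniform world: learning with the weighted
trace norm. In \emph{NIPS}, 2010. arXiv:1002.2780.

\bibitem[Shamir and Shalev-Shwartz(2011)]{SSS11}
O.~Shamir and S.~Shalev-Shwartz.
Collaborative filtering with the trace norm: learning, bounding, and
transducing. In \emph{COLT}, 2011.

\bibitem[Srebro et~al.(2005)]{SAJ05}
N.~Srebro, N.~Alon and T.~Jaakkola.
Generalization error bounds for collaborative prediction with low-rank
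matrices. In \emph{Advances in NIPS 17}, 2005.

\bibitem[Srebro and Shraibman(2005)]{SS05}
N.~Srebro and A.~Shraibman.
Rank, trace-norm and max-norm. In \emph{COLT}, 2005.

\end{thebibliography}
\end{document}
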